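# Approximation schemes for mini-max tree covers and geometric mini-max spanning forests with a fixed number of roots

Claude

*Autonomous unpublished manuscript*

### Abstract

The mini-max spanning forest problem asks for $r$ disjoint trees with given roots that span a weighted graph, the heaviest tree being as light as possible. For every fixed $r$ we give a polynomial time approximation scheme, valid in all undirected graphs, for the version in which the trees may overlap, known as min-max tree cover. With one more step, the algorithm is an approximation scheme for the disjoint version on complete graphs whose weights form a metric of bounded doubling dimension, including Euclidean instances of fixed dimension. In general metrics the disjoint version has no approximation scheme, even for two roots, unless $\mathcal P=\mathcal{NP}$.

**Keywords:** Spanning forest; Tree cover; Mini-max problem; Approximation scheme

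## 1. Introduction

Suppose that a few power stations are to supply a region, and that each station pays for the lines it uses. The cheapest network is easy to find, but it may leave almost the whole bill to one station. We ask how closely the smallest possible maximum bill can be approached in polynomial time. The answer depends on whether two stations may use the same junction.

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and positive edge weights $w(e)$, and let $u_1,\dots,u_r\in V$ be *roots*, $r\ge2$. A *tree cover* is a family of trees $T_1,\dots,T_r$ in $G$ such that $T_i$ contains $u_i$ and every node lies in some tree. Its *value* is

$$\max_{1\le i\le r} w(T_i). \tag{1}$$

The *mini-max tree cover problem* (MMTCP) is to minimize (1). In the *mini-max spanning forest problem* (MMSFP) the roots are distinct and the trees must be node-disjoint. In the *unrooted* versions the roots may be chosen freely. An *approximation scheme* finds, for each fixed $\varepsilon>0$ and in polynomial time, a solution within a factor $1+\varepsilon$ of the optimum.

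Yamada, Takahashi and Kataoka [17] introduced MMSFP, proved it $\mathcal{NP}$-hard, and gave a heuristic for $r=2$. Their error bound varies with the instance, and in their experiments it was largest on complete Euclidean graphs. For unrooted forests, Davari et al. [7] obtained ratio $r$. Qiao et al. [13] obtained $7/4$ for two trees and $3$ for metric weights, and proved APX-hardness when $r$ is part of the input. In the Euclidean plane, Andersson et al. [1] obtained $4/3+\varepsilon$ for two trees and $2+\varepsilon$ for fixed $r\ge3$.

For MMTCP, Even et al. [8] obtained ratio $4+\varepsilon$, and Khani and Salavatipour [11] obtained $3$ in the unrooted case. Ratios below $3/2$ are $\mathcal{NP}$-hard when $r$ is part of the input [16]. Farbstein and Levin [9] obtained better constants for several such covering problems in time exponential in $r$. Monroe and Mount [12] gave an approximation scheme for a fixed number of Euclidean tours. To our knowledge, no scheme was known for MMTCP in general graphs, or for Euclidean MMSFP, even with two trees.

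We prove that for every fixed $r$, MMTCP has an approximation scheme in **all graphs** (Theorem 2). So does MMSFP on complete graphs with metric weights of bounded *doubling constant* $\lambda$ (Theorem 3). Here $\lambda$ is a number such that every ball is covered by $\lambda$ balls of half the radius; in $\mathbb R^D$ one may take $\lambda=2^{O(D)}$. The triangle inequality alone is not enough for MMSFP, even when $r=2$ (Theorem 1).

The algorithm contracts the parts of a minimum spanning tree that are very heavy for their diameter, and treats their weight as divisible among the trees that reach them. Whatever the input graph, the space that remains is nearly one-dimensional and can be handled by dynamic programming. The contractions cannot be undone cheaply tree by tree. We undo them by letting the trees exchange light branches, and show that the resulting imbalances do not accumulate.

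Several ingredients are borrowed. The separation of dense from sparse regions was used for the traveling salesman problem in doubling metrics by Bartal et al. [2], and hierarchies of nets by Talwar [15]. We also use tree splitting [8], list scheduling [10], the component-counting formula for spanning trees [5], and the rank method of Bodlaender et al. [4].

## 2. Inapproximability of MMSFP with two roots

Let $\beta(H)$ denote the size of a smallest vertex cover of $H$. There is a constant $c>0$ for which the following problem is $\mathcal{NP}$-hard [6].

**GAP COVER.** *Given a cubic graph $H$ with $m$ edges and an integer $k\ge m/3$, distinguish $\beta(H)\le k$ from $\beta(H)>(1+c)k$.*

Our construction resembles the usual reduction to the Steiner problem [3]. Add isolated vertices to $H$ until it has $3k+2m$ vertices. Take a node for each vertex of $H$, a node for each edge of $H$, and two roots $u_1,u_2$. Join $u_1$ to $u_2$ and to every vertex node with weight 1. Join every edge node to $u_1$ and to its two ends with weight 2. Let $G_H$ be the complete graph weighted by the resulting shortest-path distances, and let $w^*$ be its MMSFP optimum.

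**Lemma 1.** (i) *If $\beta(H)\le k$, then $w^*\le2(k+m)$.*

(ii) *In all cases, $w^*\ge 2(k+m)+\frac27(\beta(H)-k)$.*

**Proof.** (i) Take $k$ vertex nodes containing a cover. Join them to $u_2$, and join each edge node to one of its ends among them. Join the other vertex nodes to $u_1$. Both trees weigh $2(k+m)$.

(ii) Suppose that $T_2$ contains $s$ vertex nodes, misses $x$ edge nodes, and contains $f$ edge nodes neither of whose ends is in $T_2$. Then $s+x+f\ge\beta(H)$. Charging each node with the edge to its parent, and using $u_1\notin T_2$, we get

$$w(T_1)\ge 3k+2m-s+2x,\qquad w(T_2)\ge 2s+2(m-x)+f .$$

Hence $4w(T_1)+3w(T_2)\ge12k+14m+2\beta(H)$. Divide by 7. ∎

Since $m\le3k$, we obtain our first theorem.

**Theorem 1.** *It is $\mathcal{NP}$-hard to approximate MMSFP within $1+c/28$, even for $r=2$ on complete graphs with metric weights in $\{1,2,3,4\}$.*

## 3. An approximation algorithm

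We treat two cases together. The *cover case* is MMTCP in an arbitrary graph; there we put $\lambda=1$. The *forest case* is MMSFP on a complete graph with metric weights and a given doubling constant $\lambda$. For Euclidean input we assume exact arithmetic on distances.

Let $d$ be the shortest-path metric of $G$, and write $\operatorname{mst}(S)$ for the weight of a minimum spanning tree of a set $S$ in a metric space. Both problems ask for sets $V_i\ni u_i$ with union $V$ that minimize $\max_i\operatorname{mst}_d(V_i)$. In the forest case the sets must be disjoint. In the cover case, trees in $G$ are recovered by expanding edges into shortest paths and breaking cycles. Let $w^*$ denote the optimum.

We use three standard facts.

- **(F1)** If a connected graph of weight $a$ in a metric space contains $S$, then $\operatorname{mst}(S)\le2a$.
- **(F2)** Two points at distance $t$ are joined in a minimum spanning tree by a path whose edges have length at most $t$.
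- **(F3)** A tree of weight at least $L$, with no edge heavier than $L$, can be split into edge-disjoint subtrees with weights in $[L,3L]$.

For (F3), root the tree and take a lowest node with weight at least $L$ below it. One or several of its branches together weigh between $L$ and $2L$. Split them off, and repeat while the remaining weight exceeds $3L$.

Let $W$ be the minimum spanning tree weight after the roots have been identified. As in [17], $W/r\le w^*\le W$. The case $W=0$ is trivial, so scale to $W=1$. For $0<\varepsilon\le1$ put

$$\tau=\frac{\varepsilon}{40r},\qquad \gamma=\frac{\tau}{r},\qquad \eta=\frac{\tau^3}{200\lambda^2r^3},\qquad Q=\frac{64}{\eta^2}.$$

Until the last step we work in the metric

$$\rho(p,q)=\min\{d(p,q),3\}+\tau/n\qquad(p\ne q).$$

Its optimum is at most $w^*+\tau$, and $\operatorname{mst}_\rho(V)\le3r$. Moreover, $d(p,q)\le\rho(p,q)$ whenever $\rho(p,q)<3$.

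The algorithm maintains a partition $\mathcal P$ of $V$ into *classes*. A class $K$ with more than one node is a *clump* and has a *mass* $\mu(K)$. Singletons have mass 0. Let $G_{\mathcal P}$ be the complete graph on the classes, in which each edge stands for a closest pair of nodes in its two classes and has their $\rho$-distance as its weight. Let $\bar\rho$ be the shortest-path metric of $G_{\mathcal P}$, and let $B(x,R)$ denote a closed ball in this metric. We call $\mathcal P$ *sparse* if

$$\operatorname{mst}_{\bar\rho}(B(x,R))\le QR\qquad\text{for all }x,R. \tag{2}$$

A *relaxed solution* consists of sets $X_1,\dots,X_r$ with union $\mathcal P$, where $X_i$ contains the class of $u_i$, together with *shares* $y_i(K)\ge0$. We require that $\sum_i y_i(K)=\mu(K)$, and that $y_i(K)=0$ unless $K\in X_i$. In the forest case each singleton must lie in exactly one $X_i$; clumps may lie in several. The *load* of $i$ is

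$$\ell_i=\operatorname{mst}_{\bar\rho}(X_i)+\sum_K y_i(K).$$

**Approximation algorithm**

*Step 1.* Start with singleton classes. While $\mathcal P$ is not sparse, apply the contraction procedure.

*Step 2.* Find a nearly optimal relaxed solution by dynamic programming.

*Step 3.* Open the clumps one at a time, obtaining a tree cover. In the cover case, stop.

*Step 4.* Make the trees disjoint.

We describe the steps in turn.

**Contraction procedure**

*Step 1.* Take a ball $S=B(x,R)$ violating (2), and a minimum spanning tree $M$ of $G_{\mathcal P}$. Delete from $M$ the edges longer than $R$, and let $C$ be the component containing $x$.

*Step 2.* Split $C$ by (F3) with $L=R/\eta$. Let $Y$ be the union of those subtrees that meet $S$.

*Step 3.* Merge all classes of $Y$ into one clump $K$. Let $\mu(K)$ be $\rho(Y)$ plus the masses of the merged classes.

**Lemma 2.** *The procedure is well defined, and $\rho(Y)\ge8R/\eta^2$. At all times, every clump $K$ satisfies*

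$$|K|\ge r,\qquad \operatorname{diam}_\rho(K)\le\eta\mu(K),\qquad \operatorname{mst}_\rho(K)\le(1+\eta)\mu(K), \tag{3}$$

*and the total mass is at most $3r$.*

**Proof.** By (F2), $C$ contains $S$. By (F1), $\rho(C)>QR/2\ge L$, so (F3) applies. Let $Y$ consist of $k$ subtrees. It contains $S$, and $kL\le\rho(Y)\le3kL$.

Join $x$ to each subtree by a path of $G_{\mathcal P}$ of length at most $R$. These paths stay in $S$. We obtain a connected graph $Y'$ on the classes of $Y$, with

$$\rho(Y')\le\rho(Y)+kR\le(1+\eta)\rho(Y).$$

By (F1), $QR<2\rho(Y')\le8kL$, so $k>8/\eta$ and $\rho(Y)\ge8R/\eta^2$. In particular $Y$ has at least $8/\eta^2$ edges, and $|K|\ge r$.

Any two classes of $Y'$ are joined in $Y'$ by a simple path of length at most $6L+2R\le8L\le\eta\rho(Y)$. Passing through a merged class $A$ costs at most $\operatorname{diam}_\rho(A)$, and spanning it costs $\operatorname{mst}_\rho(A)$. Thus (3) follows by induction.

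Finally, each contraction raises the total mass by $\rho(Y)$, and lowers the minimum spanning tree weight of $G_{\mathcal P}$ by at least as much. That weight is initially at most $3r$. ∎

**Dynamic programming**

Now $\mathcal P$ is sparse. By (F1) and (2), a subset of $B(x,R)$ with mutual distances at least $s$ has at most

$$1+2QR/s \tag{4}$$

elements.

Put $s_j=2^j\tau/n$, and let $h$ be the least index with $s_h\ge1$. Let $N_0=\mathcal P$, whose mutual distances are at least $s_0$. For $1\le j\le h$, let $N_j$ be a maximal subset of $N_{j-1}$ with mutual distances at least $s_j$. Put $\Lambda=2/\tau+4$.

Define a graph $\Gamma$ with a node $(v,j)$ for each $v\in N_j$. This node has *level* $j$ and is *located* at $v$. There are two kinds of edges.

- Each node $(v,j-1)$ with $j\le h$ is joined by a *vertical* edge of cost 0 to one parent $(v',j)$ with $\bar\rho(v,v')<s_j$.
- Nodes $(v,j)$ and $(v',j)$ with $\bar\rho(v,v')\le\Lambda s_j$ are joined by a *horizontal* edge. Its cost is $\bar\rho(v,v')+4s_j$, rounded up to a multiple of $s_0$.

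A node of level $j$ is located at distance less than $2s_j$ from each of its descendants.

A *layout* of $X\subseteq\mathcal P$ is a connected subgraph of $\Gamma$ whose nodes of level 0 are exactly those of $X$, and in which each node of positive level is joined to exactly one child. Following these edges downward leads from any node of the layout to a member of $X$, its *representative*. A horizontal edge costs at least the distance between the representatives of its ends. Therefore every layout of $X$ costs at least $\operatorname{mst}_{\bar\rho}(X)$.

The *rounded problem* is obtained from the definition of a relaxed solution by two changes. First, $\operatorname{mst}_{\bar\rho}(X_i)$ is replaced by the cost of a chosen layout of $X_i$. Second, shares must be multiples of $s_0$, with sum at least $\mu(K)$. We minimize the largest load, considering only loads up to 3. Any solution gives a relaxed solution with no larger loads, by reducing shares.

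**Lemma 3.** *A tree decomposition of $\Gamma$ of width $O(Q^2\Lambda h)$ can be found in polynomial time.*

**Proof.** Put $q=8Q+2$ and $\sigma=(4Q+1)\Lambda(h+1)$. We claim that for every nonempty node set $A$ there is a set $Z$ of at most $\sigma$ nodes such that each component of $\Gamma-Z$ contains at most $(1-1/q)|A|$ nodes of $A$.

Let $B(x,R)$ be a ball of least radius in which at least $|A|/q$ nodes of $A$ are located. If $R=0$, let $Z$ consist of the at most $h+1$ nodes located at $x$.

Otherwise, by (4), $B(x,2R)$ is covered by at most $4Q+1$ open balls of radius $R$. By the minimality of $R$, it holds at most $|A|/2$ nodes of $A$. Choose $t$ uniformly in $[R,2R]$. Let $Z$ consist of the nodes located in $B(x,t)$ that have a neighbor located outside. Each component of $\Gamma-Z$ lies on one side of this ball, so the balance condition holds.

If $s_j\ge R$, at most $4Q+1$ nodes of level $j$ are located in $B(x,2R)$. If $s_j<R$, there are at most $(4Q+1)R/s_j$ of them. Each belongs to $Z$ with probability at most $\Lambda s_j/R$, since its neighbors are located within $\Lambda s_j$ of it. Thus the expectation of $|Z|$ is at most $\sigma$. Trying all distinct balls proves the claim.

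Now use the usual recursion [14]. Let $D$ be a connected node set whose neighborhood $A$ has size at most $b=q(\sigma+1)$. Take $Z$ for $A$, with $Z=\emptyset$ if $A=\emptyset$, and take any $z\in D$. Form the bag $A\cup(Z\cap D)\cup\{z\}$. Each component of $D-Z-z$ has at most $(1-1/q)b+\sigma+1=b$ neighbors, and is treated in the same way. ∎

**Lemma 4.** *Given a tree decomposition of $\Gamma$ of width $k$, the rounded problem can be solved in time $2^{O(r(k+r))}(n/\tau)^{O(r)}$.*

**Proof.** Add the level-0 nodes of the root classes to every bag. Process the decomposition from the leaves, introducing or forgetting one node, introducing one edge, or joining two equal bags at a time. The covering, exclusivity and child conditions at a node are checked, and its shares are chosen, when it is forgotten. The root classes are treated in this way at the end. We discard a partial solution if a component of one of its partial layouts misses the bag.

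The *profile* of a partial solution records, for each $i$, the bag nodes used, those among them already joined to a child, and the load so far. There are $2^{O(r(k+r))}(n/\tau)^{O(r)}$ profiles. Whether a given completion is valid depends only on the profile and on the partitions $p_1,\dots,p_r$ of the used bag nodes into components.

We apply the rank method of [4] to all $r$ partitions at once. For a partition $p$ of the bag nodes used by $i$, let $f(p)$ be the vector over $\mathrm{GF}(2)$ indicating the subsets that contain the node of the $i$-th root and are unions of blocks of $p$. If the join of $p$ and $p'$ has $c$ blocks, then exactly $2^{c-1}$ subsets are indicated by both vectors. So $\langle f(p),f(p')\rangle=1$ if and only if $c=1$.

Consequently, a completion inducing partitions $p_1',\dots,p_r'$ connects all $r$ layouts if and only if

$$\big\langle f(p_1)\otimes\dots\otimes f(p_r),\ f(p'_1)\otimes\dots\otimes f(p'_r)\big\rangle=1 .$$

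For each profile, keep only partial solutions whose tensors form a basis of the span of those generated. By linearity, a valid completion of a discarded solution is also valid for a retained one. At most $2^{r(k+r+1)}$ solutions per profile remain, and each operation takes time polynomial in the table sizes. ∎

**Opening procedure**

First turn the relaxed solution into trees of $G_{\mathcal P}$. Expand each edge of a minimum spanning tree of $X_i$ into a shortest path. By the triangle inequality, its intermediate classes may be taken to be clumps. Add these to $X_i$ and break cycles. No load increases, and no singleton acquires a new owner.

From now on, the nodes of $T_i$ are nodes of $V$ and unopened clumps, and every edge remembers its two ends in $V$. The load of $i$ is $\rho(T_i)$ plus its shares of unopened clumps. We regard $T_i$ as rooted at $u_i$, or at the unopened clump containing $u_i$.

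To open $K$, let $I$ be the set of indices whose trees contain $K$. For $i\in I$, let $p_i=u_i$ if $u_i\in K$. Otherwise let $p_i$ be the end in $K$ of the edge from $K$ to its parent.

A *branch* of $T_i$ consists of an edge from $K$ to a child and everything below it. Its *foot* is the end of that edge in $K$. Its *size* is its weight plus the shares of $i$ in the clumps it contains. It is *heavy* if its size exceeds $\gamma$, and *light* otherwise. A *link* for $i$ is an edge from $p_i$ to a node of $K$, omitted if the two coincide.

*Step 1.* For each $i\in I$, detach the branches with their shares, cancel $y_i(K)$, and replace $K$ by $p_i$. Return each heavy branch to its own tree, using a link to its foot.

*Step 2.* Take a minimum spanning tree of $K$. For each light branch, attach at its foot a pendant edge whose weight is the size of the branch. Call the resulting tree $H$. Split $H$ by (F3) with $L=\gamma$; if it weighs less than $\gamma$, leave it as one piece.

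*Step 3.* Give the pieces, one by one, to an index in $I$ whose current load is smallest. Attach each piece by a link. Each pendant edge stands for its branch, which moves together with its shares.

*Step 4.* In each resulting connected graph, identify repeated nodes and break cycles.

By Lemma 2, $\operatorname{diam}_\rho(K)\le3r\eta\le\gamma$. Hence (F3) applies, and a piece together with its link weighs at most $4\gamma$. Every piece contains a node of $K$. Every tree keeps its root, and all nodes remain covered.

**Making the trees disjoint**

Let $V_i$ be the node set of $T_i$ after all clumps have been opened. For each former clump $K$, and each $i$ with $V_i\cap K\ne\emptyset$, choose an *anchor* $a_i(K)\in K$. The anchors in $K$ are to be distinct, with $a_i(K)=u_i$ whenever $u_i\in K$. This is possible since $|K|\ge r$.

Add $a_i(K)$ to $V_i$. Then keep each repeated node in just one of its sets, an anchor being kept by its owner. Output minimum spanning trees of the resulting sets in the metric $d$.

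There are fewer than $n$ contractions and openings, and each takes polynomial time. Since $h=O(\log(n/\tau))$, Lemmas 3 and 4 show that the whole algorithm runs in time $n^{(r\lambda/\varepsilon)^{O(1)}}$, times a polynomial in the input length.

## 4. Evaluation of errors

We bound the error of each step. The first lemma shows that the trees which reach a clump save nearly enough weight to pay for its mass.

**Lemma 5.** *After Step 1 of the algorithm there is a relaxed solution with all loads at most $w^*+2\tau$.*

**Proof.** Initially there is one with loads at most $w^*+\tau$. We show that a contraction raises each load by at most $\eta\rho(Y)$. The total increase is then at most $3r\eta\le\tau$.

Call the components of the graph joining points of a set $X$ at distance at most $t$ the *$t$-components* of $X$, and let $\kappa_t(X)$ be their number. Kruskal's algorithm gives

$$\operatorname{mst}(X)=\int_0^\infty(\kappa_t(X)-1)\,dt .$$

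Before the contraction, let $a_i(t)$ be the number of $t$-components of $X_i$ that meet $Y$. Replace each $X_i$ by its image under the contraction. These components merge, and no distance increases. So $\operatorname{mst}_{\bar\rho}(X_i)$ falls by at least

$$g_i:=\int_0^R\max\{a_i(t)-1,0\}\,dt .$$

Let $a(t)$ be the number of $t$-components of the whole space that meet $Y$. The sets $X_i$ cover the space, so $\sum_i a_i(t)\ge a(t)$.

By (F2), the $t$-components of the whole space are the components of $M$ after its edges longer than $t$ are deleted. Let $e(t)$ count the edges of $Y$ longer than $t$. These edges form a forest on the $t$-components meeting $Y$, so $a(t)\ge e(t)+1$. All edges of $Y$ have length at most $R$, and hence

$$\sum_i g_i\ge\int_0^R\big(e(t)-(r-1)\big)\,dt=\rho(Y)-(r-1)R\ge(1-\eta)\rho(Y),$$

where the last inequality uses Lemma 2.

Transfer the shares in the merged classes to $K$. Distribute as much as possible of the new mass $\rho(Y)$, giving at most $g_i$ to index $i$. Give the remainder, at most $\eta\rho(Y)$, to any index whose set meets $Y$. Since $g_i=0$ for all indices whose sets miss $Y$, this is a relaxed solution. ∎

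**Lemma 6.** *Step 2 finds a relaxed solution with all loads at most $w^*+28\tau$.*

**Proof.** We first show that every nonempty $X\subseteq\mathcal P$ has a layout of cost at most $(1+8\tau)\operatorname{mst}_{\bar\rho}(X)+9\tau$.

Take the level-0 nodes of $X$ and all their ancestors. Join each chosen node of positive level to one chosen child. Let $T$ be a minimum spanning tree of $X$. For an edge $pq$ of $T$ of length $l$, let $j$ be the largest index with $s_j\le\tau l$, or $j=0$ if there is none. Then $l<2s_j/\tau$.

The level-$j$ ancestors of $p$ and $q$ are distinct, and are located within $l+4s_j\le\Lambda s_j$ of each other. Add the horizontal edge between them. It costs at most $(1+8\tau)l+9s_0$. Summing over the fewer than $n$ edges gives the stated cost.

We prove by induction on $l$ that $p$ and $q$ are connected in this subgraph. For $j=0$ they are adjacent. For $j\ge1$, let $p'$ be the representative of the level-$j$ ancestor of $p$. Then $\bar\rho(p,p')<4s_j<l$. By (F2) and induction, $p$ is connected to $p'$, and hence to that ancestor. The same holds for $q$. So the subgraph is a layout.

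Apply this to the solution of Lemma 5, and round its shares up, which adds at most $ns_0=\tau$ to each load. Since $w^*+2\tau\le2$, the rounded problem has a solution with loads at most

$$(1+8\tau)(w^*+2\tau)+10\tau\le w^*+28\tau. \qquad ∎$$

A single opening may shift a load by about $\gamma$, and there may be a very large number of openings. The next lemma shows that these shifts do not add up. Put $\nu=5r/\gamma$.

**Lemma 7.** *Suppose that Step 3 starts with all loads at most $b\le2$. Then it ends with trees of $\rho$-weight at most $b+5\tau$. In the forest case, every node outside the former clumps lies in exactly one tree, and every former clump $K$ satisfies*

$$\sum_i|V_i\cap K|\le|K|+\nu+r. \tag{6}$$

**Proof.** For $J\subseteq\{1,\dots,r\}$ define

$$\psi(J)=\sum_{i\in J}\ell_i-b|J|-4\gamma|J|(r-|J|),\qquad \Psi=\max_J\psi(J).$$

Initially $\Psi=0$. We show by induction that opening $K$ uses at most $\nu$ links and raises $\Psi$ by at most

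$$\Delta(K):=(1+\nu)\eta\mu(K).$$

By Lemma 2 and the choice of $\eta$, the sum of $\Delta(K)$ over all clumps is at most $18r^2\eta/\gamma\le\tau$.

By induction, the total load before the opening is at most $rb+\Psi\le3r$. Hence, by (3), the sizes of the heavy branches and the weight of $H$ add up to at most $3r+\eta\mu(K)\le4r$. The number of heavy branches plus the number of pieces is therefore at most $1+4r/\gamma\le\nu$. Each link costs at most $\eta\mu(K)$, and the spanning tree of $K$ exceeds the cancelled shares by at most $\eta\mu(K)$. So the total load rises by at most $\Delta(K)$.

Consider the loads just before cycles are broken, and let $J$ maximize $\psi$ for these loads. If $I\subseteq J$, then $\psi(J)$ has risen by at most $\Delta(K)$. The same holds if no member of $J$ received a piece, since their loads can have risen only through the links of heavy branches.

In the remaining case, some $i\in J$ received a piece and some $j\in I$ is not in $J$. When $i$ received its last piece, its load was the smallest in $I$. Thus $\ell_i\le\ell_j+4\gamma$. The second difference of $z\mapsto z(r-z)$ is $-2$, so

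$$\psi(J\cup\{j\})+\psi(J\setminus\{i\})-2\psi(J)=\ell_j-\ell_i+8\gamma>0 .$$

This contradicts the choice of $J$. Breaking cycles only lowers loads, so the induction is complete. At the end, taking $J=\{i\}$ gives $\ell_i\le b+4\gamma(r-1)+\tau\le b+5\tau$.

It remains to count repetitions. The pieces are edge-disjoint subtrees covering $H$, so their node counts add up to $|V(H)|$ plus the number of pieces minus one. The only other occurrences of nodes of $K$ are the nodes $p_i$ and the feet of heavy branches. This gives (6) just after $K$ is opened. Opening a clump never increases the number of trees containing any other node, because each branch goes to exactly one tree. So (6) persists, and singletons keep a single owner. ∎

By Lemmas 6 and 7, Step 3 produces trees of $\rho$-weight at most $w^*+33\tau<3$. Their $d$-weights are no larger. Since $w^*\ge1/r$, we have $40\tau\le\varepsilon w^*$, and the first scheme follows.

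**Theorem 2.** *For any connected undirected graph with positive edge weights, any $r$ roots, and any $0<\varepsilon\le1$, a tree cover of value at most $1+\varepsilon$ times the optimum can be found deterministically in time $n^{(r/\varepsilon)^{O(1)}}$ times a polynomial in the input length. In particular, MMTCP has an approximation scheme for every fixed $r$.*

The doubling property is used only in the following lemma.

**Lemma 8.** *Let $D\subset S$ be finite sets in a metric space with doubling constant $\lambda$. Suppose that each $p\in D$ is within distance $\delta_p$ of a point $a(p)\in S\setminus D$. Then*

$$\operatorname{mst}(S\setminus D)\le(1+2\tau)\operatorname{mst}(S)+\frac{6\lambda^2}{\tau}\sum_{p\in D}\delta_p .$$

**Proof.** Let $T$ be a minimum spanning tree of $S$. Consider its edges at $p$ with lengths in $(l/2,l]$. By (F2), their other ends are at mutual distances greater than $l/2$. The ball of radius $l$ about $p$ is covered by $\lambda^2$ balls of radius $l/4$, so there are at most $\lambda^2$ such edges. Hence the edges at $p$ of length at most $\delta_p/\tau$ weigh at most $2\lambda^2\delta_p/\tau$ in total.

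Let $F$ consist of these short edges and the edge from $p$ to $a(p)$, for all $p\in D$. In every edge of $T$ outside $F$, move each end $p\in D$ to $a(p)$. This multiplies its length by at most $1+2\tau$. Together with $F$, the moved edges still connect $S$.

Each component of $F$ contains a point of $S\setminus D$. By (F1), replace it by a tree on its points outside $D$, of at most twice its weight. The result connects $S\setminus D$. The replacement trees weigh at most $2(2\lambda^2/\tau+1)\sum_p\delta_p$. ∎

In Step 4 we have $\operatorname{diam}_d(K)\le\eta\mu(K)$ for every former clump. Adding the anchors therefore costs each tree at most $3r\eta\le\tau$, which leaves its weight at most $w^*+34\tau\le2$.

By (6), each set then loses at most $\nu+2r\le7r^2/\tau$ nodes of each clump $K$, and keeps its anchor there. Apply Lemma 8 with $\delta_p=\eta\mu(K)$ for $p\in K$. The weight rises by at most

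$$4\tau+\frac{6\lambda^2}{\tau}\cdot\frac{7r^2}{\tau}\cdot3r\eta\le5\tau .$$

The final sets partition $V$, each contains its own root, and their trees weigh at most $w^*+39\tau\le(1+\varepsilon)w^*$. This proves the second scheme.

**Theorem 3.** *On complete graphs whose weights form a metric with a given doubling constant $\lambda$, MMSFP can be approximated within $1+\varepsilon$, for $0<\varepsilon\le1$, deterministically in time $n^{(r\lambda/\varepsilon)^{O(1)}}$ times a polynomial in the input length. In particular, it has an approximation scheme for every fixed $r$ on points in $\mathbb R^D$ with $D$ fixed.*

**Corollary 1.** (i) *Theorems 2 and 3 also hold for the unrooted problems.*

(ii) *For fixed $r$ and $\varepsilon$, on complete graphs with arbitrary metric weights, MMSFP can be approximated within $2+\varepsilon$ in polynomial time. So can the problem of covering the nodes by $r$ tours, rooted or unrooted, so as to minimize the longest tour.*

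**Proof.** For (i), try all choices of roots. For (ii), the optimum of MMTCP is a lower bound for both problems. Apply Theorem 2 with $\varepsilon/2$, and double each tree to obtain a tour. For MMSFP, assign each node to one tour containing it, each root going to its own. Then shortcut every tour to a path through its assigned nodes. ∎

## 5. An illustrative example

Take a star with center $u_1$ and $N+1$ edges of weight 1, where $N$ is a large multiple of 3. Let $u_2$ be one of the leaves, and complete the graph with shortest-path distances.

Step 1 contracts the whole star into one clump. Step 2 divides its mass almost equally between the two roots. Step 3 cuts the star into small stars and deals them out, so that both trees weigh about $N/2$. The optimum of MMTCP is $\lceil(N+1)/2\rceil$.

Both trees use the center. In a disjoint solution, $T_2$ must instead pay 2 for each leaf it takes, and the optimum of MMSFP is $2N/3$. A single shared node thus changes the optimum by a factor close to $4/3$. Theorem 1 exploits a node of this kind, and Lemma 8 shows that such nodes do little harm when the doubling constant is bounded.

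## 6. Concluding remarks

For a fixed number of roots, we have shown that overlapping trees can be balanced to any accuracy in every graph, and disjoint trees in every metric of bounded doubling dimension. For disjoint trees in general metrics this is impossible, already with two roots, unless $\mathcal P=\mathcal{NP}$.

The exponents in our running times are large, and we report no computational experiments. Theorem 3 concerns complete graphs, so it does not cover the planar and bipartite test instances of [17]. We leave open whether MMSFP has an approximation scheme on planar graphs for fixed $r$, and whether the scheme of Theorem 2 can be made to run in time $f(r,\varepsilon)\,n^{O(1)}$.
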